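\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dv}{\operatorname{div}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{On the Minimax Robustness of $\alpha$-Posteriors among All Gibbs Posteriors: A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Avella Medina, Montiel Olea, Rush and Velez showed that when a model is misspecified with small probability, a tuned $\alpha$-posterior has an expected Kullback-Leibler divergence from the true posterior that grows logarithmically in the bias $\Delta$. We determine how far this can be improved by changing the loss function. In the $p$-dimensional Gaussian location model we find the exact limit of the minimax divergence over all Gibbs posteriors. The loss and the prior need only be measurable, and they may depend on the sample size. For $p\ge2$, tempering is asymptotically minimax if and only if $\Delta\le\Delta_p$, where $\Delta_p\sim(4\pi p)^{1/4}$ is explicit and does not depend on the probability of misspecification. For $p=1$ tempering is never minimax. For large $\Delta$ the minimax value stops growing, and we give it in closed form together with the optimal loss. Thus the logarithm of the bias can be removed, but the logarithmic dependence on the probability of misspecification cannot.
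\end{abstract}

\section{Introduction}

A Gibbs posterior is proportional to a prior times the exponential of minus a loss summed over the observations. \citet{BHW} derive this form from the requirement that updating on a sample in stages agree with updating on it all at once. The $\alpha$-posterior is the case in which the loss is $\alpha$ times the negative log-likelihood. Both tempering and the use of other losses are standard responses to misspecification.

\citet{AMRV}, building on \citet{Gustafson}, proposed a criterion that can compare such responses. The model is wrong with probability $\epsilon_n$, where $n\epsilon_n\to\varepsilon\in(0,\infty)$, and a reported distribution is charged its expected Kullback-Leibler (KL) divergence from the true posterior. Let $p$ be the dimension and let $\Delta$ be the distance between the true and pseudo-true parameters, in the metric given by the curvature of the likelihood. Using Gaussian approximations, they found that the usual posterior is charged $\varepsilon\Delta^2/2$ and the best $\alpha$-posterior is charged
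\begin{equation}\label{eq:source}
\frac p2\log\Big(1+\frac{\varepsilon\Delta^2}{p}\Big).
\end{equation}
This is an optimum over a single scalar. How much smaller does it become if the whole loss function is optimized?

We answer this question in the Gaussian location model, where their approximations are exact, for the worst misspecification with bias at most $\Delta$. There are three main results.

The first (Theorem~\ref{thm:limit}) shows that the minimax value over all Gibbs posteriors converges, and expresses the limit through a convex program over functions of one variable. The main part is the lower bound. It assumes no smoothness, convexity or equivariance of the loss, and no asymptotic normality of the resulting posterior.

The second (Theorem~\ref{thm:threshold}) locates a sharp threshold. For $p\ge2$, no Gibbs posterior improves on \eqref{eq:source} when $\Delta\le\Delta_p$, and some Gibbs posterior does when $\Delta>\Delta_p$. The threshold is the same for every $\varepsilon$ and lies between $p^{1/4}$ and $2p^{1/4}$. In dimension one, \eqref{eq:source} can always be improved.

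The third (Theorem~\ref{thm:saturation}) solves the program for all large $\Delta$. The optimal loss is bounded and the value no longer depends on $\Delta$. Combining these results, for every $p\ge2$, $\varepsilon$ and $\Delta$, the minimax value lies between
\[
\frac p2\log\Big(1+\frac{\varepsilon\min\{\Delta^2,\sqrt p\}}{p}\Big)
\]
and this quantity plus $\frac p2\log 6$.

\subsection{Related Work}

The closest work is \citet{AMRV}, from which we take the criterion, the regime $n\epsilon_n\to\varepsilon$ and the benchmark \eqref{eq:source}. \citet{Ray} extend the asymptotic theory of $\alpha$-posteriors to data-driven powers, and \citet{WuMartin} compare rules for choosing the power. In these papers the loss is fixed up to scale.

For other losses, asymptotic normality is established by \citet{CH} and \citet{Miller}, and robustness of particular losses by \citet{GB} and \citet{Matsubara}. \citet{Marusic} give a general theory of influence functions and breakdown points for Gibbs posteriors, and \citet{JR} select a loss from the data. See \citet{Jewson} for a review. These works analyze given losses or parametric families of losses. We know of no earlier lower bound for the expected KL criterion that holds over all losses.

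Optimizing a loss for efficiency under a robustness constraint is a classical problem in point estimation \citep{Huber,Hampel}; \citet{Roy} give a recent result for minimum divergence estimators. When $p=1$, the derivative of the loss in Theorem~\ref{thm:saturation} is a multiple of the score function that \citet{YZ} found to be optimal for local bias robustness in regression. That shape is therefore theirs. What we add is its optimality, in every dimension, for a criterion on the whole posterior. Our proof also uses two standard devices: the Gibbs variational inequality, and averaging over a group as in the Hunt-Stein theorem \citep[Chapter 8]{LR}.

\subsection{Organization}

Section~\ref{sec:framework} sets up the decision problem. Section~\ref{sec:limit} states the limit theorem, and Section~\ref{sec:robust} gives the threshold and the optimal loss. Section~\ref{sec:example} contains examples and Section~\ref{sec:conclusion} discusses the scope of the results. Proofs are in Appendices~\ref{app:main} and~\ref{app:lemmas}.

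\section{Notation and General Framework}\label{sec:framework}

\subsection{Paper Notation and Definitions}

We write $|\cdot|$ for the Euclidean norm, $\phi$ for the $\N(0,I_p)$ density, and $Z$ for a random vector with this density. A bar denotes a sample mean. A function on $\R^p$ is \emph{radial} if it depends only on $|u|$, and we use the same letter for its profile on $(0,\infty)$. The KL divergence is $\K(f\,\|\,g)=\int f\log(f/g)$, and $H(\cdot\mid\cdot)$ is conditional differential entropy.

\subsection{Statistical Model}

Let $Y_1,\dots,Y_n$ be independent $\N(\theta_0,I_p)$ vectors. The statistician observes $X^n=(X_1,\dots,X_n)$, where each $X_i$ is drawn independently from a Markov kernel $\gamma(\cdot\mid Y_i)$. Her model asserts that $X_i=Y_i$, which we write as $\gamma=\mathrm{id}$. Other kernels describe omitted additive variables, measurement error, contamination and so on. Any known covariance matrix reduces to $I_p$ by a linear change of variables.

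The correctly specified model has parameters $(\theta,\gamma)$ and uses both $X^n$ and $Y^n$. Its likelihood factorizes, so under a flat prior on $\theta$, independent of $\gamma$, the \emph{true posterior} is
\[
\pi_n^*=\N(\bar Y,I_p/n).
\]
As in the omitted variables example of \citet{AMRV}, it depends on data that the statistician does not see. If $\gamma=\mathrm{id}$ it is her usual posterior. The pseudo-true parameter is $\theta^*=\E X_1$. For $\Delta>0$ we consider the kernels
\[
\Gamma_n(\theta_0)=\big\{\gamma:\ |\theta^*-\theta_0|\le\Delta,\ \ \E|X_1-\theta_0|^2\le\sqrt n\big\}.
\]
The second condition makes $\bar X$ uniformly consistent for $\theta^*$.

A \emph{report} is a probability density $q(\cdot\mid X^n)$ on $\R^p$. Let $D_n(q;\theta_0,\gamma)=\E\,\K(\pi_n^*\,\|\,q(\cdot\mid X^n))$ and
\begin{equation}\label{eq:risk}
r_n(q)=\sup_{\theta_0\in\R^p}\ \sup_{\gamma\in\Gamma_n(\theta_0)}\big\{\epsilon_nD_n(q;\theta_0,\gamma)+(1-\epsilon_n)D_n(q;\theta_0,\mathrm{id})\big\}.
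\end{equation}
This is the worst-case, ex ante form of the criterion of \citet{AMRV}: each divergence is averaged over the data of its own scenario. Throughout, $n\epsilon_n\to\varepsilon\in(0,\infty)$, and $p$ and $\Delta$ are fixed.

\subsection{$\alpha$-posteriors and Gibbs Posteriors}

A \emph{Gibbs posterior} is a report of the form
\begin{equation}\label{eq:gibbs}
q(\theta\mid X^n)\propto\pi_n(\theta)\exp\Big\{-\sum_{i=1}^n\ell_n(\theta,X_i)\Big\}.
\end{equation}
Here $\pi_n$ is any positive measurable function and $\ell_n$ is any real measurable function such that the right side is integrable for every sample. Learning rates are part of $\ell_n$. We study
\[
R_n=\inf\{r_n(q):\ q\text{ is a Gibbs posterior}\}.
\]

The flat-prior $\alpha$-posterior is $\N(\bar X,I_p/(\alpha n))$, which is also its own Gaussian mean-field approximation. For this report
\[
D_n=\frac p2(\alpha-1-\log\alpha)+\frac{\alpha n}2\,\E|\bar X-\bar Y|^2 .
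\]
Hence $r_n\to\frac p2(\alpha-1-\log\alpha)+\alpha\varepsilon\Delta^2/2$. The minimum is at $\alpha^*=p/(p+\varepsilon\Delta^2)$ and equals \eqref{eq:source}, as in \citet{AMRV}.

\section{A Minimax Theorem for Gibbs Posteriors}\label{sec:limit}

Consider radial functions of the form
\begin{equation}\label{eq:form}
\rho(u)=\tfrac a2|u|^2+v(u),\qquad a\ge0,
\end{equation}
where $v$ is weakly differentiable and $\E|\nabla v(Z)|^2<\infty$. For $\tau\ge0$ and any $t$ with $|t|=\tau$, put $\omega_v(\tau)=\esssup_u\{v(u)-v(u-t)\}$. Define
\begin{gather*}
h(\rho)=\tfrac1p\,\E[Z^\top\nabla\rho(Z)],\qquad J(\rho)=\E|\nabla\rho(Z)|^2,\\
B(\rho)=\sup_{\tau\ge0}\big\{a(\Delta\tau-\tau^2/2)+\omega_v(\tau)\big\}.
\end{gather*}
A function has at most one representation \eqref{eq:form} with $B(\rho)<\infty$. We call $\rho$ \emph{feasible} if it has one, $h(\rho)=1$, and
\begin{equation}\label{eq:fisher}
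\E\rho(Z+t)\ge\E\rho(Z)\quad\text{for all }t\in\R^p .
\end{equation}
Condition \eqref{eq:fisher} is Fisher consistency. Finally, let
\begin{equation}\label{eq:program}
\Psi(\varepsilon,\Delta)=\frac1p\inf\big\{J(\rho)+2\varepsilon B(\rho):\ \rho\text{ feasible}\big\}.
\end{equation}

\begin{theorem}\label{thm:limit}
For all $p\ge1$ and $\varepsilon,\Delta>0$,
\[
\lim_{n\to\infty}R_n=\frac p2\log\Psi(\varepsilon,\Delta).
\]
The limit is approached arbitrarily closely by flat-prior Gibbs posteriors with loss $\alpha\rho(x-\theta)$, where $\rho$ is smooth and feasible and $\alpha=p/\{J(\rho)+2\varepsilon B(\rho)\}$.
\end{theorem}

The program has a simple interpretation. Under correct specification, the Gibbs posterior with a smooth loss $\alpha\rho$ is close to $\N(\widehat\theta_\rho,I_p/(\alpha n))$, where $\widehat\theta_\rho$ is the M-estimator and $n\E|\widehat\theta_\rho-\bar X|^2\approx J(\rho)-p$. Its divergence from the true posterior is then about $\frac12\{\alpha J(\rho)-p-p\log\alpha\}$. Under misspecification, its log density at $\theta_0$ can be as low as about $-\alpha nB(\rho)$. Adding the two costs and minimizing over $\alpha$ gives the stated form. Tempering corresponds to $\rho(u)=|u|^2/2$, for which $J=p$ and $B=\Delta^2/2$.

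This reasoning does not give a lower bound, because a rough loss that changes with $n$ need not produce an asymptotically normal posterior. The proof in Appendix~\ref{app:lower} uses only the additivity of the loss. If $\vartheta$ and $\widetilde\vartheta$ are two random parameter values, the expected difference of $\log q$ at these values depends only on the laws of the pairs $(\vartheta,X_i)$ and $(\widetilde\vartheta,X_i)$. We draw $\vartheta$ from the true posterior and perturb it so that its entropy changes by a constant, while these pairwise laws change only by order $1/n$. The resulting inequalities force a limit of the averaged losses to be a multiple of a feasible function.

\section{Misspecification Robustness Analysis}\label{sec:robust}

Both results of this section are expressed through
\[
G(r)=\frac{2^{1-p/2}}{\Gamma(p/2)}\,r^pe^{-r^2/2}\quad(r>0),\qquad G(r)=0\quad(r\le0),
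\]
which is $r$ times the density of $|Z|$. It increases up to $\sqrt p$ and decreases afterwards. For radial $\rho$,
\begin{equation}\label{eq:radial}
p\,h(\rho)=\int_0^\infty\rho'(r)G(r)\,dr,\qquad J(\rho)=\int_0^\infty\rho'(r)^2\,\frac{G(r)}r\,dr .
\end{equation}

\subsection{When Tempering Is Minimax}

For $p\ge2$ define
\begin{equation}\label{eq:threshold}
S(\Delta)=\max_{r\in\R}\sum_{k\in\mathbb Z}G(r+k\Delta),\qquad
\Delta_p=\max\{\Delta>0:\ \Delta^2S(\Delta)\le2p\}.
\end{equation}

\begin{theorem}\label{thm:threshold}
Let $\varepsilon,\Delta>0$. If $p\ge2$, then
\[
\lim_{n\to\infty}R_n=\frac p2\log\Big(1+\frac{\varepsilon\Delta^2}p\Big)\quad\text{if and only if}\quad\Delta\le\Delta_p .
\]
Moreover $p^{1/4}\le\Delta_p\le2p^{1/4}$, and $\Delta_p\sim(4\pi p)^{1/4}$ as $p\to\infty$. If $p=1$, the limit is strictly smaller than \eqref{eq:source} for every $\Delta$.
\end{theorem}

Below the threshold, the freedom to choose the loss and the prior is worth nothing beyond the choice $\alpha=\alpha^*$. The order $p^{1/4}$ comes from the concentration of $|Z|^2/2$ in a window of width of order $\sqrt p$. A loss that is constant on either side of this window can match the average curvature of the quadratic while varying by only $O(\sqrt p)$ in total. It becomes competitive when this variation falls below $\Delta^2/2$.

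Dimension one is special because a nonconstant even function can have period $\Delta$. Adding such a function to the quadratic can raise the average curvature without changing the loss difference between parameters at distance $\Delta$. In higher dimensions, no nonconstant function is invariant under all shifts of length $\Delta$.

\subsection{The Optimal Loss under Severe Misspecification}

Let $c_*$ be the unique solution of $\int_0^\infty r\{c_*G(r)-\varepsilon\}_+\,dr=p$. Define a bounded radial loss $\rho_*$ and a number $\Psi_\infty(\varepsilon)$ by
\begin{equation}\label{eq:rhostar}
\rho_*'(r)=r\Big\{c_*-\frac{\varepsilon}{G(r)}\Big\}_+,\qquad
\Psi_\infty(\varepsilon)=c_*+\frac\varepsilon p\int_0^\infty\rho_*'(r)\,dr .
\end{equation}

\begin{theorem}\label{thm:saturation}
Let $p\ge1$ and $\varepsilon>0$. For every $\Delta>0$,
\[
\Psi(\varepsilon,\Delta)\le\Psi_\infty(\varepsilon)\le3+6\varepsilon/\sqrt p .
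\]
If $\Delta$ is at least the finite number $\bar\Delta$ in \eqref{eq:bardelta}, then $\Psi(\varepsilon,\Delta)=\Psi_\infty(\varepsilon)$, and $\rho_*$ is the unique solution of \eqref{eq:program} up to an additive constant.
\end{theorem}

The minimax value is therefore bounded in $\Delta$, whereas \eqref{eq:source} is unbounded. Since $\Psi$ is nondecreasing in $\Delta$, Theorems~\ref{thm:limit}--\ref{thm:saturation} give, for all $p\ge2$ and $\varepsilon,\Delta>0$,
\begin{equation}\label{eq:sandwich}
0\le\lim_{n\to\infty}R_n-\frac p2\log\Big(1+\frac{\varepsilon\min\{\Delta^2,\sqrt p\}}p\Big)\le\frac p2\log6 .
\end{equation}
In particular, no loss reduces the growth $\frac p2\log\varepsilon$ as $\varepsilon\to\infty$.

\section{Illustrative Examples}\label{sec:example}

\subsection{The bivariate model}

For $p=2$ we have $G(r)=r^2e^{-r^2/2}$ and $\rho_*'(r)=\{c_*r-\varepsilon e^{r^2/2}/r\}_+$. Evaluating \eqref{eq:threshold} numerically gives $\Delta_2\approx2.31$. Take $\varepsilon=1$. Then $c_*\approx3.06$, and $\rho_*$ varies only for residual norms between about $0.63$ and $2.39$. The minimax value equals $\log(1+\Delta^2/2)$ up to the threshold, where it is about $1.30$, and it never exceeds $\log\Psi_\infty(1)\approx1.54$. The best $\alpha$-posterior is charged $3.93$ at $\Delta=10$ and $8.52$ at $\Delta=100$.

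\subsection{Reports that are not Gibbs posteriors}

The following elementary facts show the role of the form \eqref{eq:gibbs}.

\begin{proposition}\label{prop:other}
Let $p\ge1$ and $\varepsilon,\Delta>0$.
\begin{enumerate}
\item[(i)] The report $(1-\epsilon_n)\N(\bar X,I_p/n)+\epsilon_n\N(\bar X,I_p)$ has $r_n=O(n^{-1}\log n)$.
\item[(ii)] If $q_n(\cdot\mid X^n)$ is always Gaussian, then $\liminf r_n(q_n)$ is at least \eqref{eq:source}.
\end{enumerate}
\end{proposition}

By (i), the whole of the minimax value is the cost of updating through an additive loss on $\theta$. By (ii), the gain available above the threshold is lost if the Gibbs posterior is replaced by any Gaussian variational approximation.

\section{Concluding Remarks and Discussion}\label{sec:conclusion}

Among Gibbs posteriors in dimension $p\ge2$, the value found by \citet{AMRV} is exactly optimal for biases up to $\Delta_p$. For larger biases another loss does better, and the minimax value eventually becomes constant.

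The results have three limitations. They are proved for the Gaussian location model. The lower bounds therefore constrain any general theory that includes this model, but we do not compute thresholds for other models. They concern the worst case over all misspecifications of a given bias, including kernels that ignore $Y_i$; a smaller class of kernels could have a smaller value. Finally, between $\Delta_p$ and $\bar\Delta$ we have the exact characterization \eqref{eq:program} and the bounds \eqref{eq:sandwich}, but no closed form.

\appendix

\section{Proofs of Main Results}\label{app:main}

We first record two facts about a function \eqref{eq:form} with $B(\rho)<\infty$. The substitution $u\mapsto t-u$ changes the sign of $v(u)-v(u-t)$, so $\omega_v(|t|)=\esssup_u|v(u)-v(u-t)|$. Also $\omega_v$ is subadditive, and $\omega_v\le B(\rho)$ on $[0,2\Delta]$. Therefore
\begin{equation}\label{eq:growth}
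|v(u)-v(u')|\le C(1+|u-u'|)\quad\text{for almost every }(u,u').
\end{equation}
Next, for $0<\lambda\le1$ let $P_\lambda v(u)=\E\,v(\lambda u+\sqrt{1-\lambda^2}\,Z)$. Since $\nabla P_\lambda v=\lambda P_\lambda\nabla v$,
\begin{equation}\label{eq:OU}
h(P_\lambda v)=\lambda^2h(v),\qquad J(P_\lambda v)\le J(v),\qquad\omega_{P_\lambda v}(\tau)\le\omega_v(\lambda\tau).
\end{equation}
The first two relations also hold with $\rho$ in place of $v$.

\subsection{Proof of Theorem \ref{thm:limit}: lower bound}\label{app:lower}

Let $R=\liminf R_n$, which is finite by Section~\ref{sec:framework}. Pass to a subsequence and choose Gibbs posteriors $q_n$ with $r_n(q_n)\to R$. Replacing $\ell_n$ by $\ell_n-n^{-1}\log\pi_n$, we may assume that the prior is flat. Below, $n$ is large and the constants $C$ do not depend on $n$, $x$, $y$ or $\theta_0$. Both terms in \eqref{eq:risk} are nonnegative, so
\begin{equation}\label{eq:crude}
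D_n(q_n;\theta_0,\gamma)\le Cn\quad\text{for }\gamma\in\Gamma_n(\theta_0),\qquad D_n(q_n;\theta_0,\mathrm{id})\le C .
\end{equation}
Let $\vartheta$ denote a draw from $\pi_n^*$ given $(X^n,Y^n)$, and let $H_n=\frac p2\log(2\pi e/n)$. Then
\begin{equation}\label{eq:cross}
D_n=\E[-\log q_n(\vartheta\mid X^n)]-H_n .
\end{equation}

\medskip\noindent\textbf{Step 1: a uniform integral bound on the loss.}
Put $\delta=\min\{\Delta,1\}/2$ and let $A_y$ be the ball of radius $\delta/2$ about $y$. Let $P$ be a finitely supported law whose mean is within $\delta$ of $y$, with $\int|x-y|^2P(dx)\le1$. The constant kernel $\gamma(\cdot\mid Y_i)=P$ lies in $\Gamma_n(\theta_0)$ whenever $|\theta_0-y|\le\delta$.

Under this kernel $\vartheta\sim\N(\theta_0,2I_p/n)$ independently of $X^n$. The density of $\vartheta$ is at most $n^{p/2}$, so Jensen's inequality gives $\E\{\log q_n(\vartheta\mid X^n)\}_+\le\log(1+n^{p/2})$. With \eqref{eq:crude} and \eqref{eq:cross} this yields $\E|\log q_n(\vartheta\mid X^n)|\le Cn$. Integrate over $|\theta_0-y|\le\delta$. The integrated density of $\vartheta$ is at least $1/2$ on $A_y$, so
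\[
\E\int_{A_y}|\log q_n(\theta\mid X^n)|\,d\theta\le Cn .
\]
Since $\E[\log q_n(\theta'\mid X^n)-\log q_n(\theta\mid X^n)]=n\int\{\ell_n(\theta,x)-\ell_n(\theta',x)\}P(dx)$, we obtain
\[
\int_{A_y}\int_{A_y}\Big|\int\{\ell_n(\theta,x)-\ell_n(\theta',x)\}P(dx)\Big|\,d\theta\,d\theta'\le C .
\]
Apply this to the point mass at $y$, and to the law with mass $\delta(1+|x-y|)^{-2}$ at $x$ and the rest at $y$. The triangle inequality gives, for all $x$ and $y$,
\begin{equation}\label{eq:osc}
\int_{A_y}\int_{A_y}|\ell_n(\theta,x)-\ell_n(\theta',x)|\,d\theta\,d\theta'\le C(1+|x-y|)^2 .
\end{equation}

In particular $\ell_n(\cdot,x)$ is locally integrable. Subtract from it its average over $A_x$, which does not change $q_n$. By \eqref{eq:osc}, its averages over $A_y$ and $A_{y'}$ differ by at most $C(1+|x-y|)^2$ when $|y-y'|\le\delta/2$. Chaining from $x$ to $y$ gives $\int_{A_y}|\ell_n(\theta,x)|\,d\theta\le C(1+|x-y|)^3$. Hence
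\begin{equation}\label{eq:apriori}
\sup_x\int|\ell_n(x-u,x)|\,(1+|u|)^{-p-4}\,du\le C .
\end{equation}
We write $\|f\|_*=\sup_u(1+|u|)^{p+4}|f(u)|$ for the dual norm. Note that $\|f(\cdot-z)\|_*\le(1+|z|)^{p+4}\|f\|_*$.

\medskip\noindent\textbf{Step 2: averaging and a comparison inequality.}
Let $w_n$ be the probability density proportional to $\exp(-e^{-n}|x|)$, so that $\int|w_n(x-z)-w_n(x)|\,dx\le e^{-n}|z|$. Let $dO$ be Haar probability measure on the orthogonal group, and put
\[
\rho_n(u)=\iint\ell_n(x-Ou,x)\,w_n(x)\,dx\,dO .
\]
By \eqref{eq:apriori}, $\int|\rho_n(u)|(1+|u|)^{-p-4}du\le C$. By weak-$*$ compactness there are a further subsequence and an orthogonally invariant real Radon measure $\rho$, with $\int(1+|u|)^{-p-4}d|\rho|\le C$, such that $\int f\rho_n\to\int f\,d\rho$ for every Schwartz function $f$.

Consider a random vector $(X^n,Y^n,\vartheta,\widetilde\vartheta)$ generated at $\theta_0=0$, where $\widetilde\vartheta$ is an additional variable. Each construction below has two properties.
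\begin{enumerate}
\item[(a)] The law of $(X_i,\vartheta,\widetilde\vartheta)$ does not depend on $i$.
\item[(b)] Each of $X_1-\vartheta$ and $X_1-\widetilde\vartheta$ can be written as $V+\sqrt{s/n}\,\zeta$. Here $s>0$ is fixed, $\zeta$ is standard normal and independent of $(X_1,V)$, and every moment of $(X_1,V)$ is bounded in $n$.
\end{enumerate}
The $\N(V,sI_p/n)$ density has $\|\cdot\|_*$-norm at most $Cn^{p/2}(1+|V|)^{p+4}$. So $\ell_n(\vartheta,X_1)$ and $\ell_n(\widetilde\vartheta,X_1)$ are integrable by \eqref{eq:apriori}. Nonnegativity of the KL divergence gives $\E[-\log q_n(\widetilde\vartheta\mid X^n)]\ge H(\widetilde\vartheta\mid X^n)$. By \eqref{eq:gibbs}, \eqref{eq:cross} and (a),
\[
D_n\ge H(\widetilde\vartheta\mid X^n)-H_n+n\,\E[\ell_n(\vartheta,X_1)-\ell_n(\widetilde\vartheta,X_1)] .
\]

Apply the map $z\mapsto\theta_0+Oz$ to all the variables. This preserves entropies, sends the identity kernel to itself, and sends $\Gamma_n(0)$ to $\Gamma_n(\theta_0)$. Average the resulting inequalities against $w_n(\theta_0)\,d\theta_0\,dO$, and write $\bar D_n$ for the average of the left side. After the substitution $x=\theta_0+OX_1$, the first loss term is
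\[
\E\iint\ell_n\big(x-O(X_1-\vartheta),x\big)\,w_n(x-OX_1)\,dx\,dO .
\]
Integrate out $\zeta$ first and use \eqref{eq:apriori}. Replacing $w_n(x-OX_1)$ by $w_n(x)$ then costs $O(n^{p/2}e^{-n})$. The same holds for $\widetilde\vartheta$, so
\begin{equation}\label{eq:key}
\bar D_n\ge H(\widetilde\vartheta\mid X^n)-H_n+n\,\E[\rho_n(X_1-\vartheta)-\rho_n(X_1-\widetilde\vartheta)]+o(1).
\end{equation}
Let $D$ be the lower limit of $\bar D_n$ for the identity kernel. It is finite and does not depend on $\widetilde\vartheta$.

\medskip\noindent\textbf{Step 3: shifts.}
Let $\nu$ be a smooth compactly supported density whose mean has norm at most $\Delta$. Let $X_i\sim\nu$ independently of $Y^n$, and let $\widetilde\vartheta=\vartheta+t$. Then $H(\widetilde\vartheta\mid X^n)\ge H_n$, and the density of $X_1-\vartheta$ converges to $\nu$ in $\|\cdot\|_*$. The supremum in \eqref{eq:risk} is at least the average over $(\theta_0,O)$, so \eqref{eq:key} gives
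\begin{equation}\label{eq:far}
R\ge D+\varepsilon\int\{\nu(u)-\nu(u+t)\}\,\rho(du).
\end{equation}

From now on take $\gamma=\mathrm{id}$. Then $\xi=\sqrt n(\bar X-\vartheta)$ is standard normal and independent of $X^n$, and the residuals
\[
U_i=X_i-\vartheta=X_i-\bar X+\xi/\sqrt n
\]
are independent standard normal vectors. Take $\widetilde\vartheta=\vartheta-t$ in \eqref{eq:key}, divide by $n$, and use \eqref{eq:crude}. In the limit,
\begin{equation}\label{eq:fisher2}
\int\phi(u-t)\,\rho(du)\ge\int\phi(u)\,\rho(du)\quad\text{for all }t .
\end{equation}

\medskip\noindent\textbf{Step 4: data-dependent perturbations.}
Let $g:\R^p\to\R^p$ be smooth, compactly supported and \emph{equivariant}, meaning that $g(Ou)=Og(u)$ for all orthogonal $O$. Write $\|g\|^2=\E|g(Z)|^2$ and $\kappa=\E[Z^\top g(Z)]/p$. Equivariance and Gaussian integration by parts give
\[
\E g(Z)=0,\qquad\E\nabla g(Z)=\kappa I_p,\qquad\E[g(Z)g(Z)^\top]=\|g\|^2I_p/p .
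\]
Fix $s>0$, let $\zeta$ be an independent standard normal vector, and set
\[
\widetilde\vartheta=\vartheta-\frac1n\sum_{j=1}^ng(U_j)-\sqrt{s/n}\,\zeta .
\]

We first bound the entropy in \eqref{eq:key}. Let $T=\sqrt n(\bar X-\widetilde\vartheta)-n^{-1/2}\sum_jg(X_j-\bar X)$. Taylor's formula gives
\[
T=\xi+\frac1n\sum_j\nabla g(U_j)\,\xi+O(|\xi|^2/\sqrt n)+\sqrt s\,\zeta=(1+\kappa)\xi+\sqrt s\,\zeta+o_{L^2}(1).
\]
So a multiple of $T$ predicts $\xi$ with mean squared error $ps/\{(1+\kappa)^2+s\}+o(1)$. The Gaussian law maximizes entropy for a given second moment, and therefore
\[
H(\xi\mid T,X^n)\le\frac p2\log\frac{2\pi es}{(1+\kappa)^2+s}+o(1).
\]
By the chain rule, $H(T\mid X^n)=H(\xi\mid X^n)+H(T\mid\xi,X^n)-H(\xi\mid T,X^n)$. The first two terms are $\frac p2\log(2\pi e)$ and $\frac p2\log(2\pi es)$. Rescaling, we get
\begin{equation}\label{eq:entropy}
H(\widetilde\vartheta\mid X^n)-H_n\ge\frac p2\log\{(1+\kappa)^2+s\}+o(1).
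\end{equation}

Next, $X_1-\widetilde\vartheta=U_1+g(U_1)/n+\Lambda$, where $\Lambda=n^{-1}\sum_{j\ge2}g(U_j)+\sqrt{s/n}\,\zeta$ is independent of $U_1$. The vector $\Lambda$ has mean zero and covariance $\{\sigma^2/n+O(n^{-2})\}I_p$, where $\sigma^2=\|g\|^2/p+s$, and $\E|\Lambda|^j=O(n^{-j/2})$ for every $j$. For large $n$ the map $u\mapsto u+g(u)/n$ is a diffeomorphism that equals the identity outside a fixed compact set. By change of variables, $U_1+g(U_1)/n$ has density $\phi-n^{-1}\dv(g\phi)+O(n^{-2})$, with a uniform remainder supported in that set. Convolve with the law of $\Lambda$ and apply Taylor's formula to $\phi$ and $\dv(g\phi)$. The density of $X_1-\widetilde\vartheta$ is
\[
\phi(u)-\frac1n\dv(g\phi)(u)+\frac{\sigma^2}{2n}(|u|^2-p)\phi(u)+O(n^{-3/2})\quad\text{in }\|\cdot\|_* .
\]
Put $h=p^{-1}\int(|u|^2-p)\phi\,d\rho$. Insert this expansion and \eqref{eq:entropy} into \eqref{eq:key}, let $n\to\infty$, and then let $s\downarrow0$:
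\begin{equation}\label{eq:local}
D\ge p\log|1+\kappa|+\int\dv(g\phi)\,d\rho-\frac h2\|g\|^2 .
\end{equation}

\medskip\noindent\textbf{Step 5: conclusion.}
Since $|\kappa|\le\|g\|$, inequality \eqref{eq:local} bounds the linear functional $g\mapsto\int\dv(g\phi)\,d\rho$ on equivariant fields with $\|g\|\le1/2$. For a general smooth compactly supported field, passing to $\int O^\top g(Ou)\,dO$ preserves the functional and does not increase the norm. So the functional is bounded in $L^2(\phi)$.

By the Riesz representation theorem, the distributional gradient of $\rho$ belongs to $L^2(\phi)$. A distribution with a locally square integrable gradient is a function in $H^1_{\mathrm{loc}}$. Thus $\rho$ is a radial function with $J(\rho)<\infty$, the functional equals $-\E[g(Z)^\top\nabla\rho(Z)]$, and integration by parts gives $h=h(\rho)$. By density, \eqref{eq:local} holds in this form for all equivariant $g\in L^2(\phi)$.

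Taking $g(u)=\lambda u$ and $\lambda\to\infty$ shows that $h>0$. Now take $g(u)=h^{-1/2}u-\nabla\rho(u)/h$. Then $1+\kappa=h^{-1/2}$, and \eqref{eq:local} becomes
\[
D\ge\tfrac12\{J(\rho)/h-p-p\log h\}.
\]
By \eqref{eq:far} and Lemma~\ref{lem:structure}, $\rho$ has the form \eqref{eq:form} with $\varepsilon B(\rho)\le R-D$. By \eqref{eq:fisher2}, the function $\rho_1=\rho/h$ is feasible. Hence
\[
R\ge\tfrac12\big[h\{J(\rho_1)+2\varepsilon B(\rho_1)\}-p-p\log h\big]\ge\frac p2(h\Psi-1-\log h)\ge\frac p2\log\Psi .
\]
This proves the lower bound. \qed

\subsection{Proof of Theorem \ref{thm:limit}: upper bound}

\noindent\textbf{Step 1: smoothing.}
Let $\rho$ be feasible and $0<\lambda<1$, and put $\widetilde\rho=P_\lambda\rho+(1-\lambda^2)|u|^2/2$. By \eqref{eq:OU},
\[
h(\widetilde\rho)=1,\quad J(\widetilde\rho)^{1/2}\le J(\rho)^{1/2}+(1-\lambda^2)\sqrt p,\quad B(\widetilde\rho)\le B(\rho)+(1-\lambda^2)\Delta^2/2 .
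\]
Also $\E P_\lambda\rho(Z+t)=\E\rho(Z+\lambda t)$, so $P_\lambda\rho$ satisfies \eqref{eq:fisher}. Derivatives of a Gaussian kernel integrate to zero, so by \eqref{eq:growth} each derivative of $P_\lambda v$ of positive order is bounded. Letting $\lambda\uparrow1$, we see that in \eqref{eq:program} it suffices to consider $\rho$ such that $a>0$, $v$ is smooth with bounded derivatives of positive order, and
\[
M(t):=\E\rho(Z+t)-\E\rho(Z)\ge c|t|^2\quad\text{for some }c>0 .
\]
Fix such a $\rho$ and $\alpha>0$. Use the flat prior and the loss $\alpha\rho(x-\theta)$. With $U_i=X_i-\vartheta$, equation \eqref{eq:cross} reads
\[
D_n=\E\log\int e^{-\alpha L(t)}\,dt-H_n,\qquad L(t)=\sum_{i=1}^n\{\rho(U_i+t)-\rho(U_i)\}.
\]

\medskip\noindent\textbf{Step 2: misspecification.}
For every sample,
\[
-L(t)/n\le a\big(|t||\bar U|-|t|^2/2\big)+\omega_v(|t|).
\]
The right side is at most $B(\rho)+a|t|(|\bar U|-\Delta)_+$. It is also at most $-a|t|^2/4$ when $|t|\ge t_1:=4(|\bar U|+\sup|\nabla v|/a)$. Thus
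\begin{equation}\label{eq:pathwise}
\log\int e^{-\alpha L(t)}dt\le\alpha n\big\{B(\rho)+at_1(|\bar U|-\Delta)_+\big\}+\log\{C(1+t_1^p)\}.
\end{equation}
Uniformly over $\theta_0$ and $\gamma\in\Gamma_n(\theta_0)$, we have $\E|\bar U-(\theta^*-\theta_0)|^2=O(n^{-1/2})$. By the Cauchy-Schwarz inequality, $D_n\le\alpha nB(\rho)+o(n)$ uniformly.

\medskip\noindent\textbf{Step 3: correct specification.}
Now the $U_i$ are independent standard normal vectors for every $\theta_0$. The vector $\Xi=n^{-1/2}\sum_i\nabla\rho(U_i)$ has mean zero, bounded moments of every order, and $\E|\Xi|^2=J(\rho)$. Also $\nabla M(0)=0$ and $\nabla^2M(0)=h(\rho)I_p=I_p$.

Fix $0<\eta<\min\{c,1/2\}$ and put $t_2=4(1+\sup|\nabla v|/a)$. Consider the event
\[
|\bar U|\le1,\qquad|\Xi|\le n^{1/4},\qquad\sup_{|t|\le t_2}\|n^{-1}\nabla^2L(t)-\nabla^2M(t)\|_{\mathrm{op}}\le\eta .
\]
The probability of its complement decays faster than any power of $n$. For the third condition this follows from Hoeffding's inequality on a finite net, since $\nabla^2\rho$ is bounded and Lipschitz. The right side of \eqref{eq:pathwise} is at most $Cn(1+|\bar U|^2)$, so the complement contributes at most $o(1)$ to $D_n$.

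On the event, $L(t)\ge\sqrt n\,t^\top\Xi+nM(t)-n\eta|t|^2/2$ for $|t|\le t_2$. Choose $t_0\in(0,t_2)$ such that $M(t)\ge(1-\eta)|t|^2/2$ for $|t|\le t_0$. For $|t|>t_0$ and large $n$ we have $L(t)\ge n\min\{a,c\}|t|^2/4$, using Step 2 when $|t|>t_2$. This region makes an exponentially small contribution to the integral. A Gaussian integral bounds the rest, and so on the event
\[
\log\int e^{-\alpha L(t)}dt\le\frac p2\log\frac{2\pi}{\alpha n(1-2\eta)}+\frac{\alpha|\Xi|^2}{2(1-2\eta)}+o(1),
\]
with a deterministic remainder. Letting $\eta\downarrow0$ gives $\limsup D_n\le\frac12\{\alpha J(\rho)-p-p\log\alpha\}$.

Together with Step 2, this shows that $\limsup r_n\le\frac12[\alpha\{J(\rho)+2\varepsilon B(\rho)\}-p-p\log\alpha]$. Take $\alpha=p/\{J(\rho)+2\varepsilon B(\rho)\}$ and then the infimum over $\rho$. \qed

\subsection{Proof of Theorem \ref{thm:threshold}}

\noindent\textbf{Step 1: size of the threshold.}
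Stirling's formula gives
\begin{equation}\label{eq:stirling}
e^{-1/(6p)}\sqrt{p/\pi}\le G(\sqrt p)\le\sqrt{p/\pi}.
\end{equation}
Each superlevel set of $G$ is an interval, and an interval of length $l$ contains at most $1+l/\Delta$ points of a grid with spacing $\Delta$. Also $\int G=\E|Z|\le\sqrt p$. Integrating over levels,
\[
G(\sqrt p)\le S(\Delta)\le G(\sqrt p)+\sqrt p/\Delta .
\]
Let $p\ge2$. At $\Delta=p^{1/4}$ we get $\Delta^2S(\Delta)\le p/\sqrt\pi+p^{3/4}\le2p$. Conversely, $\Delta^2S(\Delta)\le2p$ implies $\Delta^2\le2e^{1/12}\sqrt{\pi p}<4\sqrt p$. Since $S$ is continuous, $\Delta_p$ is well defined, lies in $[p^{1/4},2p^{1/4}]$, and satisfies $\Delta_p^2S(\Delta_p)=2p$. The same bounds give $S(\Delta_p)\sim\sqrt{p/\pi}$, and hence $\Delta_p\sim(4\pi p)^{1/4}$.

\medskip\noindent\textbf{Step 2: optimality below the threshold.}
Let $\lambda=\Delta/\Delta_p\le1$ and let $\rho$ be feasible. As $\Delta_p\le2p^{1/4}\le\sqrt p+1$, we may apply Lemma~\ref{lem:sampling} at $\Delta_p$ to $P_\lambda v$. By \eqref{eq:OU},
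\[
p\lambda^2h(v)\le S(\Delta_p)\,\omega_v(\lambda\Delta_p)=\frac{2p}{\Delta_p^2}\,\omega_v(\Delta).
\]
That is, $\omega_v(\Delta)\ge\Delta^2h(v)/2$. Taking $\tau=\Delta$ in the definition of $B$,
\[
B(\rho)\ge\frac{\Delta^2}2\{a+h(v)\}=\frac{\Delta^2}2 .
\]
The Cauchy-Schwarz inequality and $h(\rho)=1$ give $J(\rho)\ge p$. The quadratic attains both bounds, so $\Psi=1+\varepsilon\Delta^2/p$.

\medskip\noindent\textbf{Step 3: strict improvement otherwise.}
Suppose that $v$ is smooth and radial, has bounded first and second derivatives, and satisfies
\begin{equation}\label{eq:improve}
\omega_v(\Delta)<\Delta^2h(v)/2 .
\end{equation}
Let $\rho=a|u|^2/2+\eta v$ with $a=1-\eta h(v)$, so that $h(\rho)=1$. For small $\eta>0$ this function is convex and even, so it satisfies \eqref{eq:fisher}. The field $\nabla v(u)-h(v)u$ is orthogonal to $u$ in $L^2(\phi)$, so $J(\rho)=p+O(\eta^2)$. With $K=\sup|\nabla v|$ we have $\omega_v(\tau)\le\omega_v(\Delta)+K|\tau-\Delta|$. Therefore
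\[
B(\rho)\le\frac{a\Delta^2}2+\eta\,\omega_v(\Delta)+\frac{\eta^2K^2}{2a}
=\frac{\Delta^2}2-\eta\Big\{\frac{\Delta^2h(v)}2-\omega_v(\Delta)\Big\}+O(\eta^2).
\]
It follows that $\Psi<1+\varepsilon\Delta^2/p$. It remains to find $v$.

If $p=1$, take $v(u)=-\cos(2\pi u/\Delta)$. Then $\omega_v(\Delta)=0$ and $h(v)=(2\pi/\Delta)^2e^{-2\pi^2/\Delta^2}>0$.

If $p\ge2$ and $\Delta>\Delta_p$, let $r_0\in(0,\Delta]$ attain the maximum defining $S(\Delta)$. Let $\chi$ be a smooth probability density supported in $[-\delta,\delta]$, where $\delta<r_0$, and set
\[
v'(r)=\sum_{k\ge0}\chi(r-r_0-k\Delta).
\]
The profile $v$ is nondecreasing and rises by at most one over any interval of length $\Delta$, so $\omega_v(\Delta)\le1$. By \eqref{eq:radial}, $h(v)\to S(\Delta)/p>2/\Delta^2$ as $\delta\downarrow0$. Thus \eqref{eq:improve} holds for small $\delta$. Theorem~\ref{thm:limit} completes the proof. \qed

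\subsection{Proof of Theorem \ref{thm:saturation}}

The function $c\mapsto\int r\{cG-\varepsilon\}_+dr$ is continuous, vanishes for $c\le\varepsilon/G(\sqrt p)$, and then increases strictly to infinity. So $c_*$ is well defined and $\varepsilon/c_*<G(\sqrt p)$.

By \eqref{eq:radial}, $h(\rho_*)=1$. The profile of $\rho_*$ is nondecreasing, and among balls of a given radius the centered one has the largest standard Gaussian measure \citep{Anderson}. So \eqref{eq:fisher} holds and $\rho_*$ is feasible with $a=0$. Moreover
\[
B(\rho_*)=\int\rho_*',\qquad J(\rho_*)=\int\rho_*'\,(c_*G-\varepsilon)=c_*p-\varepsilon\int\rho_*' .
\]
Hence
\begin{equation}\label{eq:value}
J(\rho_*)+2\varepsilon B(\rho_*)=p\Psi_\infty=2c_*p-J(\rho_*),
\end{equation}
and $\Psi\le\Psi_\infty$ for every $\Delta$.

For $0<y<\varepsilon/c_*$, let $r_-(y)<r_+(y)$ be the two solutions of $G(r)=y$. Put $\tau(y)=(r_+^2-r_-^2)^{1/2}$ if $p\ge2$, and $\tau(y)=r_+-r_-$ if $p=1$. In both cases there are two points of $\R^p$ with norms $r_-$ and $r_+$ at distance $\tau$. Define
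\begin{equation}\label{eq:bardelta}
\bar\Delta=\frac{\int_0^{\varepsilon/c_*}(r_+^2-r_-^2+\tau^2)\,dy}{2\int_0^{\varepsilon/c_*}\tau\,dy}.
\end{equation}
This is finite because $r_+(y)^2=O(\log(1/y))$ as $y\downarrow0$.

Let $\Delta\ge\bar\Delta$ and let $\rho$ be feasible. Its profile is locally absolutely continuous on $(0,\infty)$, so $v(r_+)-v(r_-)\le\omega_v(\tau)$ for each $y$. Therefore
\[
\rho(r_+)-\rho(r_-)\le B(\rho)+a\big\{(r_+^2-r_-^2+\tau^2)/2-\Delta\tau\big\}.
\]
Integrate over $y\in(0,\varepsilon/c_*)$ and multiply by $c_*$. The last term has a nonpositive integral. Since $\int|\rho'|G<\infty$, Fubini's theorem gives
\[
\int\rho'\min\{c_*G,\varepsilon\}\,dr\le\varepsilon B(\rho).
\]
Now $\min\{c_*G,\varepsilon\}=c_*G-\rho_*'G/r$ and $\int\rho'G=p$. Hence
\[
J(\rho)+2\varepsilon B(\rho)\ge J(\rho)+2c_*p-2\int\rho'\rho_*'\,\frac Gr\,dr=2c_*p-J(\rho_*)+J(\rho-\rho_*).
\]
By \eqref{eq:value}, this proves optimality and uniqueness.

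Finally, let $\rho'$ equal a constant $b$ on $[\sqrt p,\sqrt p+1]$ and zero elsewhere, with $b$ chosen so that $h(\rho)=1$. This $\rho$ is feasible for the same reason as $\rho_*$. Since $(\log G)''\ge-2$ beyond $\sqrt p$, we have $G(\sqrt p+x)\ge G(\sqrt p)e^{-x^2}$ for $x\ge0$. With \eqref{eq:stirling} and $\int_0^1e^{-x^2}dx>0.74$, this gives $b\le3\sqrt p$. Then $B(\rho)=b\le3\sqrt p$ and $J(\rho)\le b\sqrt p\le3p$. So $\Psi\le3+6\varepsilon/\sqrt p$ for every $\Delta$, and in particular $\Psi_\infty\le3+6\varepsilon/\sqrt p$. \qed

\subsection{Proof of Proposition \ref{prop:other}}

(i) Under correct specification the divergence is at most $-\log(1-\epsilon_n)$. Under any $\gamma\in\Gamma_n(\theta_0)$ it is at most $\log(1/\epsilon_n)+\K(\N(\bar Y,I_p/n)\,\|\,\N(\bar X,I_p))$, whose expectation is $O(\log n)$ uniformly.

(ii) Use the kernels $X_i=Y_i+b$ with $|b|=\Delta$, for which $\pi_n^*=\N(\bar X-b,I_p/n)$. Average the expression in braces in \eqref{eq:risk} over $b$ uniform on the sphere and $\theta_0\sim w_n$. In the first term substitute $\mu=\theta_0+b$ and use $w_n(\mu-b)\ge\exp(-\Delta e^{-n})w_n(\mu)$. This shows that $r_n(q_n)$ is at least $1-o(1)$ times an average, over samples $X^n$, of
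\[
\epsilon_n\E_b\,\K\big(\N(\bar X-b,I_p/n)\,\|\,q_n\big)+(1-\epsilon_n)\K\big(\N(\bar X,I_p/n)\,\|\,q_n\big).
\]
This equals $-\int f\log q_n-H_n$, where $f$ is a mixture with covariance $(1/n+\epsilon_n\Delta^2/p)I_p$. Over Gaussian $q_n$ it is minimized by matching moments, and the minimum is $\frac p2\log(1+n\epsilon_n\Delta^2/p)$. \qed

\section{Technical Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:structure}
Let $\rho$ be radial and locally integrable, and let $K<\infty$. Suppose that $\int\nu(u)\{\rho(u)-\rho(u-t)\}\,du\le K$ for all $t$ and all smooth compactly supported densities $\nu$ whose mean has norm at most $\Delta$. Then $\rho=a|u|^2/2+v$ with $a\ge0$ and $B(\rho)\le K$.
\end{lemma}

\begin{proof}
Let $f_t(u)=\rho(u)-\rho(u-t)$. Let $\Phi_t(\mu)$ be the supremum of $\int\nu f_t$ over smooth compactly supported densities with mean $\mu$. This function is concave and never equals $-\infty$, and $\Phi_t(\mu)+\Phi_t(-\mu)\le2\Phi_t(0)\le2K$. So it is finite and has an affine majorant. The same affine function majorizes $f_t$ almost everywhere.

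Since $f_t(u)=-f_{-t}(u-t)$, the function $f_t$ also has an affine minorant, necessarily with the same slope. Thus there is a unique $\beta_t\in\R^p$ such that $f_t(u)-\beta_t^\top u$ is essentially bounded.

The identity $f_{t+t'}(u)=f_t(u)+f_{t'}(u-t)$ shows that $t\mapsto\beta_t$ is additive. It is measurable, because $\beta_t^\top z=\lim_{j\to\infty}j^{-1}\int\nu(u-jz)f_t(u)\,du$ is a limit of continuous functions of $t$. Hence it is linear. It commutes with orthogonal maps because $\rho$ is radial, so $\beta_t=at$ for some $a\in\R$.

Put $v=\rho-a|u|^2/2$. Then $v(u)-v(u-t)$ is essentially bounded, and for $\nu$ with mean $\mu$,
\[
\int\nu f_t=a(t^\top\mu-|t|^2/2)+\int\nu(u)\{v(u)-v(u-t)\}\,du .
\]
Mixing $\nu$ with a distant translate of arbitrarily small weight gives any prescribed mean, and changes the last integral by arbitrarily little. The two terms can therefore be maximized separately:
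\[
|a|\Delta\tau-a\tau^2/2+\omega_v(\tau)\le K\quad\text{for all }\tau\ge0 .
\]
As $v$ is even, $\omega_v\ge0$. Letting $\tau\to\infty$ shows that $a\ge0$, and the display then says that $B(\rho)\le K$.
\end{proof}

\begin{lemma}\label{lem:sampling}
Let $p\ge2$ and $0<\Delta\le\sqrt p+1$. If $v$ is radial and weakly differentiable, has $J(v)<\infty$, and satisfies \eqref{eq:growth}, then $p\,h(v)\le S(\Delta)\,\omega_v(\Delta)$.
\end{lemma}

\begin{proof}
By scaling, it suffices to show that $\omega_v(\Delta)\le1$ implies $p\,h(v)\le S(\Delta)$. Call $r,r'>0$ \emph{adjacent} if $|r-r'|\le\Delta\le r+r'$. Since $p\ge2$, adjacent radii are the norms of two points at distance $\Delta$. The profile of $v$ is continuous on $(0,\infty)$, so $|v(r)-v(r')|\le1$ for adjacent radii.

\medskip\noindent\textbf{Step 1: an extremal profile.}
Put $b=\sqrt p$, $I=[b,b+\Delta]$ and $W(r)=\sum_kG(r+k\Delta)$. For $y\in I$ let
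\[
m(y)=\max\{v(z):\ z\in I,\ |z-\Delta|\le|y-\Delta|\}.
\]
This is a continuous nondecreasing function of $|y-\Delta|$. Define $\widetilde v(y+k\Delta)=m(y)+k$ for $y\in[b,b+\Delta)$ and $k\in\mathbb Z$.

For $k\ge0$ we have $v(y+k\Delta)\le v(y)+k\le m(y)+k$. If $k\le-1$ and $y+k\Delta>0$, then $y-\Delta$ is positive and adjacent to every $z$ in the definition of $m(y)$. So $v(y-\Delta)\ge m(y)-1$, and hence $v(y+k\Delta)\ge m(y)+k$. Thus $\widetilde v\ge v$ on $[b,\infty)$, where $G'\le0$, and $\widetilde v\le v$ on $(0,b)$, where $G'\ge0$. Integrating by parts,
\begin{equation}\label{eq:parts}
p\,h(v)=-\int vG'\le-\int\widetilde v\,G'=\int G\,d\widetilde v=(1-\mu)W(b)+\int_IW\,dm,
\end{equation}
where $\mu=m(b+\Delta)-m(b)$. Because $\Delta\le2b$, we have $m(b+\Delta)=\max_Iv$, and any two points of $I$ are adjacent. So $0\le\mu\le1$.

Let $d=(\Delta-b)_+\le1$. On $[b+2d,b+\Delta]$ the function $m$ is nondecreasing with total increase $\mu$. This interval contributes at most $\mu S(\Delta)$ to the last integral in \eqref{eq:parts}, which proves the lemma if $d=0$. If $d>0$, the remaining interval is $[\Delta-d,\Delta+d]$. By the symmetry of $m$ and the periodicity of $W$, it contributes
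\[
\int_0^d\{W(x)-W(-x)\}\,dm(\Delta+x).
\]
It is enough to show that $W(x)\le W(-x)$ for $0\le x\le d$. For $k\ge2$ we have $G(k\Delta+x)\le G(k\Delta-x)$ by monotonicity. So it remains to prove
\begin{equation}\label{eq:three}
G(x)+G(\Delta+x)\le G(\Delta-x),\qquad0\le x\le d .
\end{equation}

\medskip\noindent\textbf{Step 2: proof of \eqref{eq:three}.}
We have $(\log G)'(b)=0$ and $-2\le(\log G)''\le-1$ on $[b,\infty)$. Hence
\[
G(\Delta+x)\le e^{-2xd}\,G(\Delta-x),\qquad G(\Delta-x)\ge e^{-(d-x)^2}G(b).
\]
The ratio $G(x)/G(b)=(x^2/p)^{p/2}e^{(p-x^2)/2}$ is nonincreasing in $p$ for $p\ge x^2$. So it is at most its value at $p=2$, namely $\frac e2x^2e^{-x^2/2}$. Write $x=\lambda d$ and $z=xd$, with $\lambda,z\in[0,1]$. Then
\[
\frac{G(x)}{G(\Delta-x)}\le\frac e2\,ze^{-z/2}\,\lambda\exp\{d^2(1-\lambda)(1-\lambda/2)\}\le\frac e2\,ze^{-z/2},
\]
since $\lambda e^{1-\lambda}\le1$. Therefore \eqref{eq:three} follows from $\frac e2ze^{-z/2}+e^{-2z}\le1$, that is, from
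\[
\frac e2\,z\le e^{z/2}-e^{-3z/2},\qquad0\le z\le1 .
\]
The right side is concave on $[0,1]$ because $e^2<9$. The inequality holds at $z=0$, and at $z=1$ the two sides are less than $1.36$ and greater than $1.42$ respectively.
\end{proof}

\end{document}
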